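# Tamper-Evident Mediators: A Semidefinite Program for the Undetected Damage of Attacks on Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated equilibrium of a finite game is played repeatedly, an adversary may take over the mediator, and a victim watches her own utilities to detect the takeover. Earlier work optimizes the detector for a mediator that samples independently. We optimize the mediator as well. It may correlate its recommendations over time, provided that every round has the prescribed distribution and that obeying maximizes each player's expected utility in that round, given her private history. We show that the attainable long-run covariance matrices of play form, up to closure, an explicit affine slice of the positive semidefinite cone. This yields a semidefinite program with value $\sigma_*^2$. Let the mean time between false alarms $\gamma$ tend to infinity. Every irreducible finite-state mediator has a minimax undetected loss of $(\sigma+o(1))\sqrt\gamma$ for some $\sigma$, and the infimum of these constants is $\sigma_*$. If alarms are public and shifts of the victim's total utility in either direction count as damage, the minimax damage over all mediators and detectors is $(\sigma_*+o(1))\sqrt\gamma$. In a routing game with two drivers, $\sigma_*$ is $1$, $\sqrt3-1$ or $0$ times the constant of independent sampling, according to whether both drivers, one or neither can see the other's route.

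## 1 Introduction

A correlated equilibrium (CE) lets players coordinate through private recommendations from a mediator (Aumann 1974). Whoever controls the mediator then controls the play. A compromised navigation service, for example, can impose delays on a chosen user while everyone keeps following its advice.

Kazari, Kanellopoulos, and Dán (2025) cast this threat as a game between an attacker and a victim who runs a change detector. Their attacker draws profiles independently from one distribution and must cost the victim at least $\epsilon$ per round. Against an exponential family of such attacks, they show that a generalized CUSUM rule is asymptotically minimax, with a loss of order $\log\gamma$. Here $\gamma$ is the mean time between false alarms (MTBFA).

An unrestricted attacker does much better. Under independent sampling, a victim whose utility is not constant sees fluctuations of order $\sqrt\gamma$ in her total over $\gamma$ honest rounds. Her detector must tolerate this much bad luck, and the attacker can imitate it. No choice of detector avoids this.

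Independent sampling, however, is itself a design choice. An honest mediator could make up for a player's bad luck in later rounds, so that a sustained loss would reveal an attack. The obstacle is that such compensation makes play predictable, and a player who can predict the others may stop obeying. We ask how much of the vulnerability is forced by the players' incentives. Our contributions are the following.

- We determine, up to closure, which long-run covariance matrices of play are compatible with a given CE and with exact round-by-round obedience (Theorem 1). The result holds for every finite game with finite, memoryless private signals.
- We deduce the minimax damage to first order, for a victim who observes her utility. The constant is given by a semidefinite program (SDP). For one-sided loss it is optimal among irreducible finite-state mediators (Theorem 2). For two-sided distortion with public alarms it is optimal among all mediators, including those that depend on $\gamma$ (Theorem 3).
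- We characterize when independent sampling attains this constant (Proposition 3). We also give games in which another sampling rule reduces the loss from order $\sqrt\gamma$ to a constant, with no false alarms and no change in anyone's expected utility.

The closest work is that of Kazari, Kanellopoulos, and Dán (2025). Hines and Larson (2008), Babichenko, Barman, and Peretz (2017), and Gauthier, Bach, and Jordan (2026) test whether recommendations or play form an equilibrium. Ramtin, Nain, and Towsley (2026) analyze covert adversaries in quickest detection, and Santi, Chen, and Gündüz (2026) prove a square-root law for covert control of Markov decision processes. These works take the honest process as given. Watermarking in control (Mo and Sinopoli 2009) redesigns it, at a cost in performance and without incentive constraints.

Bergemann and Morris (2013) describe second moments by obedience and semidefiniteness in one-shot quadratic games with Gaussian information. Sugaya and Wolitzky (2023) relate payoff variance to incentives under private monitoring. Our construction uses the idea of antithetic sampling (Hammersley and Morton 1956) and bilinear densities of the type introduced by Sarmanov (1966). We know of no earlier characterization of the fluctuations that obedient play permits in a finite game.

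Section 2 gives background and Section 3 the model. Section 4 states the results, Section 5 solves two examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Correlated Equilibrium

Let $\mathcal G=(\mathcal N,\{\mathcal A^i\},\{u^i\})$ be a finite game with profile set $\mathcal A$. Let $\Gamma^i$ be the set of *incentive functions* of player $i$,
$$g(\mathbf a)=\mathbb I\{a^i=s\}\,\big(u^i(\mathbf a)-u^i(s',a^{-i})\big),\qquad s,s'\in\mathcal A^i .$$
A distribution $\pi$ on $\mathcal A$ is a CE if $\mathbb E_\pi g\ge0$ for all $i$ and all $g\in\Gamma^i$. We call $g$ *binding* if $\mathbb E_\pi g=0$. The proofs of our general results use only the finiteness of $\Gamma^i$, so they also apply to coarse correlated equilibria.

### 2.2 Stopping Times and Partial Sums

In quickest change detection, a stopping time $T$ raises an alarm. Its MTBFA is its expectation when no change occurs, and its performance is measured in the worst case over the change point and the preceding history (Lorden 1971). For increments $V_1,V_2,\dots$, the CUSUM rule (Page 1954) and the two-sided exit rule are
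$$T_h=\inf\Big\{t:\max_{\nu\le t}\sum_{s=\nu}^tV_s>h\Big\},\qquad \bar T_h=\inf\Big\{t:\Big|\sum_{s=1}^tV_s\Big|>h\Big\}.\tag{1}$$

We use two classical facts.

**(F1)** Let $V_t$ be a function of a finite irreducible Markov chain, possibly periodic, with stationary mean zero. Then $\sigma^2=\lim n^{-1}\mathbb E(\sum_{t\le n}V_t)^2$ exists and does not depend on the initial state. If $\sigma=0$, the partial sums are almost surely bounded by a constant. From every initial state, the process $s\mapsto h^{-1}\sum_{t\le h^2s}V_t$ converges weakly to $\sigma W$ as $h\to\infty$, where $W$ is standard Brownian motion. These statements follow from the Poisson equation and the martingale invariance principle (Hall and Heyde 1980).

**(F2)** By Lévy's theorem, the processes $W_s-\min_{r\le s}W_r$ and $|W_s|$ have the same law. Each reaches level $x$ in expected time $x^2$.

## 3 Problem Formulation

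Fix a CE $\pi$ with support $\Omega$, where $|\Omega|\ge2$. A *mediator* is the law $P$ of an $\Omega$-valued process $\mathbf a_1,\mathbf a_2,\dots$, and the players know this law. In round $t$, player $i$ is told $a^i_t$ and plays it. She then receives a signal $y_t^i$ from a finite set, which includes $a_t^i$. Given the sequence of profiles, signals are independent across rounds, and the law of $y^i_t$ is a fixed function of $\mathbf a_t$. Write $\mathcal F_t^i=\sigma(y^i_1,\dots,y^i_t)$. Kazari, Kanellopoulos, and Dán (2025) consider $y_t^i=(a_t^i,u^i(\mathbf a_t))$.

The mediator *implements* $\pi$ if, for every $t$,
$$\mathbf a_t\sim\pi\qquad\text{and}\qquad\mathbb E\big[g(\mathbf a_t)\mid\mathcal F^i_{t-1}\big]\ge0\quad\text{for all }i\text{ and }g\in\Gamma^i.\tag{2}$$

A mediator is *finite-state* if $\mathbf a_t$ is a function of a finite, time-homogeneous, irreducible Markov chain, with any initial law. A *block mediator* concatenates independent copies of one law on $\Omega^n$. It is finite-state, with the current prefix of the block as its state.

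**Remark 1.** Condition (2) is obedience round by round. A patient player might still deviate to gain information. This motive is absent when what she learns about the others does not depend on her own action. If that holds for all players, then (2) makes permanent obedience a Nash equilibrium of the repeated game without alarms, for every discount factor, because the mediator does not react to play.

### 3.1 Attack and Defense Model

Player 1 is the victim, and her signal includes her utility $U_t=u^1(\mathbf a_t)$. Put
$$u_\pi=\mathbb E_\pi u^1,\qquad V_t=u_\pi-U_t,\qquad b=\max_{\mathbf a\in\mathcal A}|u_\pi-u^1(\mathbf a)|.$$
A *detector* is a stopping time $T$ of $U_1,U_2,\dots$, possibly infinite.

The adversary knows $P$ and $T$. From a time $\nu$ of its choice, and for as long as it likes, it replaces the recommendations by arbitrary profiles. The players obey until the alarm. We impose neither stationarity nor a minimum impact per round.

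### 3.2 Attacker-Defender Game

**Adversary's payoff.** We consider the *loss* and the *distortion* that can be caused up to the alarm,
$$D(T)=\sup\sum_{t=\nu}^nV_t,\qquad\bar D(T)=\sup\Big|\sum_{t=1}^nV_t\Big|.$$
The suprema run over all sequences of profiles and all integers $1\le\nu\le n\le T$. Distortion counts favoritism toward the player as well as harm.

**Defender's strategy.** The defender chooses $P$ and $T$ subject to $\mathbb E_PT\ge\gamma$. For a fixed mediator, let
$$D_P(\gamma)=\inf\{D(T):\mathbb E_PT\ge\gamma\}.$$

If an alarm publicly ends the mediation, its absence is itself information for the players. We therefore call $(P,T)$ *admissible* if, for every $t$ with $P(T\ge t)>0$, condition (2) holds under $P(\cdot\mid T\ge t)$. Let $D^*(\gamma)$ and $\bar D^*(\gamma)$ be the infima of $D(T)$ and $\bar D(T)$ over all admissible pairs with $\mathbb E_PT\ge\gamma$. Here the mediator may be nonstationary, have infinite memory and depend on $\gamma$.

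## 4 Best Response Characterization

Consider the functions on $\Omega$ with $\pi$-mean zero, with inner product $\mathbb E_\pi[ff']$. Choosing an orthonormal basis identifies this space with $\mathbb R^d$, where $d=|\Omega|-1$. Let $\xi(\mathbf a)\in\mathbb R^d$ list the values of the basis functions at $\mathbf a$. Then
$$f(\mathbf a)=f^\top\xi(\mathbf a),\qquad\mathbb E_\pi\xi=0,\qquad\mathbb E_\pi\xi\xi^\top=I.$$
The victim's centered utility is the vector $w=u^1-u_\pi$, and $|w|^2=\operatorname{Var}_\pi u^1$. The covariance of play over $n$ rounds is
$$\Sigma_n(P)=\frac1n\,\mathbb E_P[S_nS_n^\top],\qquad S_n=\sum_{t\le n}\xi(\mathbf a_t).$$

**Definition 1.** Let $G_i\subseteq\mathbb R^d$ be the span of player $i$'s binding incentive functions, restricted to $\Omega$. Let $H_i\subseteq\mathbb R^d$ be the space of mean-zero functions of the form $\mathbf a\mapsto\mathbb E[\varphi(y^i)\mid\mathbf a]$.

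Thus $H_i$ contains the statistics that player $i$ can estimate without bias. As we will see, $G_i$ contains the statistics that she must be unable to predict.

**Definition 2.** Let
$$\mathcal L=\{B\in\mathbb R^{d\times d}:\ g^\top Bf=0\ \text{ for all }i,\ g\in G_i,\ f\in H_i\},$$
$$\mathcal S=\{\Sigma\succeq0:\ \Sigma=I+B+B^\top\text{ for some }B\in\mathcal L\},$$
$$\sigma_*^2=\inf_{\Sigma\in\mathcal S}w^\top\Sigma w.\tag{3}$$

Problem (3) is an SDP over $d\times d$ matrices. The feasible point $\Sigma=I$ corresponds to independent sampling.

The argument has three steps. For a fixed finite-state mediator, the damage is determined by the long-run variance of the victim's utility. Obedience forces the covariance of play into $\mathcal S$. Finally, every positive definite point of $\mathcal S$ can be realized. The last step is the main one, since (2) constrains the mediator at every private history, while $\mathcal S$ records only correlations between pairs of rounds.

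### 4.1 The Defender's Strategy

For a fixed finite-state mediator, the CUSUM of the victim's shortfalls $V_t$ is asymptotically optimal. This is a direct consequence of (F1) and (F2).

**Proposition 1.** *Let $P$ be a finite-state mediator with $\mathbf a_t\sim\pi$ for all $t$. Then $\sigma_P^2=\lim_nw^\top\Sigma_n(P)w$ exists, and $D_P(\gamma)/\sqrt\gamma\to\sigma_P$. For every $c>\sigma_P$ and all large $\gamma$, both rules in (1) with $h=c\sqrt\gamma$ have MTBFA at least $\gamma$.*

### 4.2 Adversarial Strategy

The adversary can replay any trajectory that the detector tolerates. The next result limits how far an obedient mediator can suppress the fluctuations of these trajectories.

**Proposition 2.** *Let $(P,T)$ be admissible, and let $0\le k<n$ with $P(T>k)>0$. Put*
$$S=\sum_{t=k+1}^n\mathbb I\{T\ge t\}\,\xi(\mathbf a_t),\qquad\ell=\sum_{t=k+1}^nP(T\ge t).$$
*Then $\mathbb ES=0$ and $\ell^{-1}\mathbb E[SS^\top]\in\mathcal S$.*

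*Proof.* Given $T\ge t$, the profile $\mathbf a_t$ has law $\pi$. Hence $\mathbb ES=0$ and $\mathbb E[SS^\top]=\ell I+B+B^\top$, where
$$B=\sum_{k<s<t\le n}\mathbb E\big[\mathbb I\{T\ge t\}\,\xi(\mathbf a_t)\xi(\mathbf a_s)^\top\big].$$
Let $g\in\Gamma^i$ be binding. Under $P(\cdot\mid T\ge t)$, the conditional expectation in (2) is nonnegative and has mean zero, so it vanishes. By linearity,
$$\mathbb E\big[\mathbb I\{T\ge t\}\,g(\mathbf a_t)\,F\big]=0\quad\text{for all }g\in G_i\text{ and all }\mathcal F^i_{t-1}\text{-measurable }F.\tag{4}$$
For $f=\mathbb E[\varphi(y^i)\mid\cdot\,]\in H_i$, take $F=\varphi(y^i_s)$ and condition on the profiles, which determine $T$. This replaces $F$ by $f(\mathbf a_s)$. Summing over $s<t$ gives $g^\top Bf=0$, so $B\in\mathcal L$. ∎

### 4.3 Main Results

**Theorem 1 (attainable fluctuations).**

1. *If $P$ implements $\pi$, then $\Sigma_n(P)\in\mathcal S$ for every $n$.*
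2. *For every positive definite $\Sigma\in\mathcal S$, there is a block mediator $P$, of some block length $n$, that implements $\pi$ and has $\Sigma_n(P)=\Sigma$.*

The set $\mathcal S$ is closed, convex and contains $I$, so its positive definite points are dense in it. Hence $\mathcal S$ is exactly the closure of the set of attainable long-run covariances.

**Theorem 2 (finite-state mediators).** *With the infimum taken over finite-state mediators that implement $\pi$,*
$$\inf_P\ \lim_{\gamma\to\infty}\frac{D_P(\gamma)}{\sqrt\gamma}=\sigma_*.$$
*More generally, suppose that several players observe their utilities, with centered utilities $w_i$, and that each runs her own detector. The vectors of squared limits attained by such mediators have the same closure as $\{(w_i^\top\Sigma w_i)_i:\Sigma\in\mathcal S\}$.*

**Theorem 3 (arbitrary mediators, public alarms).**

1. *We have $\bar D^*(\gamma)\ge\sigma_*\sqrt\gamma$ for every $\gamma\ge1$, and $\bar D^*(\gamma)/\sqrt\gamma\to\sigma_*$.*
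2. *We have $\limsup D^*(\gamma)/\sqrt\gamma\le\sigma_*$. If $G_i\subseteq H_i$ for all $i$ and $\sigma_*>0$, then $D^*(\gamma)=\Theta(\sqrt\gamma)$.*

The condition $G_i\subseteq H_i$ holds, for instance, when each player sees what each of her actions would have earned. Under this condition, a loss of $o(\sqrt\gamma)$ is achievable if and only if $\sigma_*=0$.

The next result describes the extreme values of $\sigma_*$. Put $G=\sum_iG_i$ and $H=\sum_{i:G_i\ne\{0\}}H_i$.

**Proposition 3.**

1. *Independent sampling attains (3), that is $\sigma_*=|w|$, if and only if*
$$ww^\top\in\operatorname{span}\{gf^\top:\ i\in\mathcal N,\ g\in G_i,\ f\in H_i\}.$$
*If the spaces $G_i$ are linearly independent, this holds if and only if $w=\sum_ig_i$ with $g_i\in G_i$, and $w\in H_i$ whenever $g_i\ne0$.*
2. *If $w\notin G\cap H$, then $\sigma_*=0$.*
3. *If $w\notin G$, then some stationary mediator, not necessarily finite-state, implements $\pi$ with $D_P(\gamma)=O(\log\gamma)$. If $\pi$ maximizes the victim's utility among all CEs, then $w\in G$.*

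For linearly independent $G_i$, part 1 has a simple reading. At the victim's best CE, independent sampling is optimal exactly when every player whose incentives limit the victim's utility can estimate that utility without bias.

When all profiles are publicly observed, $H_i=\mathbb R^d$ and we obtain a dichotomy. Either $w\in G$ and independent sampling attains (3), or $w\notin G$ and logarithmic loss is achievable. Intermediate values of $\sigma_*$ therefore require imperfect monitoring.

### 4.4 Implementation of the Defense

The proofs give the following procedure.

1. Find a positive definite, nearly optimal point $I+B+B^\top$ of (3), and choose a large integer $M$.
2. Start from a single draw from $\pi$. Apply Lemma 2 and then Lemma 3 of the Appendix, with $\eta=1/M$, a total of $M$ times. Repeat the resulting block independently.
3. Let the victim compute $R_t=(R_{t-1}+V_t)^+$ from $R_0=0$. She raises the alarm at the end of the first block in which $R_t$ exceeds the threshold of Proposition 1.

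The blocks produced in this way are very long, and we do not claim that the general construction is efficient. In particular games, blocks of two or three rounds suffice.

## 5 Examples

### 5.1 Toy Example

At each of $k$ tables, two players play matching pennies with actions $\pm1$. Their utilities are $\pm x_j$, where $x_j$ is the product of the actions at table $j$. Player 1 has a single action and earns $\sum_j\alpha_jx_j$, with $\alpha_j>0$. Everyone sees only her own action and utility. Every CE is uniform at each table and gives Player 1 expected utility zero. Let $\pi$ be uniform on all profiles.

Let $E_j$ be the space of mean-zero functions of table $j$. Both players at that table have $H_i=E_j$, and their spaces $G_i$ together span $E_j$. So $\mathcal S$ consists of the matrices $\Sigma\succeq0$ whose diagonal block on each $E_j$ is the identity.

It follows that $(x_j^\top\Sigma x_l)_{j,l}$ is a Gram matrix of unit vectors $e_j$. Every such matrix occurs, by extending it with the identity on the orthogonal complement of the $x_j$. Hence
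$$\sigma_*=\min_{|e_j|=1}\Big|\sum_j\alpha_je_j\Big|=\Big(2\max_j\alpha_j-\sum_j\alpha_j\Big)^+.$$
The same polygon condition appears in the theory of joint mixability (Wang and Wang 2016).

Take $k=3$ and $\alpha_j=1$. Since $|u^1|\ge1$, independent sampling of *any* CE allows a loss of at least $(1-o(1))\sqrt\gamma$. Now draw independent fair signs $p,q,r$. Let $(x_1,x_2,x_3)$ be $(p,q,r)$ in one round and $(-q,-r,-p)$ in the next, with the actions uniform given these products. Each table sees independent uniform play, so $\pi$ is implemented and Remark 1 applies. The victim's total stays in $[-3,3]$. Thus $T_6$ never raises a false alarm, and no attack costs her more than $9$ up to the alarm.

### 5.2 Routing Game

Drivers 2 and 3 each take a bypass (action $0$) or a bridge (action $1$). The bypass gives utility $0$. The bridge gives $1$ to a lone driver and $-1$ to each if it is shared. Player 1 lives by the bridge and earns $1$ when it is empty and $0$ otherwise.

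The incentive functions for a driver sent to the bypass are
$$g_2=\mathbb I\{01\}-\mathbb I\{00\},\qquad g_3=\mathbb I\{10\}-\mathbb I\{00\}.$$
So the unique best CE for Player 1 is uniform on $\{00,10,01\}$. At this CE, $G_2$ is spanned by $g_2$ and $G_3$ by $g_3$. The vectors
$$w=\mathbb I\{00\}-\tfrac13,\qquad f_2=\mathbb I\{10\}-\tfrac13,\qquad f_3=\mathbb I\{01\}-\tfrac13$$
lie in $\mathbb R^2$, have length $\sqrt2/3$ and make angles of $120^\circ$. Also $g_i\perp f_i$. A driver who sees only her own route and utility has $H_i=\operatorname{span}(f_i)$. A driver who also sees the other's route has $H_i=\mathbb R^2$.

**Both drivers see the other's route.** Since $w=-(g_2+g_3)/3$, Proposition 3 gives $\sigma_*=\sqrt2/3$, the constant of independent sampling.

**Neither does.** Then $-I/2\in\mathcal L$ and $\sigma_*=0$. Here it suffices to deal the three profiles in a uniformly random order every three rounds. A driver sent to the bridge is always alone. A driver sent to the bypass finds the two possible profiles equally likely, by symmetry. The rule $T_{4/3}$ never raises a false alarm and limits the loss to $2$.

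**Only driver 2 does.** Now $\mathcal L$ is spanned by $pq^\top$, where $p=f_2/|f_2|$ and $q=g_3/|g_3|$. Since $p^\top q=\sqrt3/2$, the matrix $pq^\top+qp^\top$ has eigenvalues $\sqrt3/2\pm1$. For $\Sigma=I+s(pq^\top+qp^\top)$ we have $w^\top\Sigma w=|w|^2(1+s\sqrt3/2)$, and the least feasible $s$ is $-1/(1+\sqrt3/2)$. Therefore
$$\sigma_*=(\sqrt3-1)\,\frac{\sqrt2}{3}.$$

The three cases have the same equilibrium and the same observations for the victim. Her exposure differs only because of what the other players can see.

## 6 Conclusion

We treated the mediator's sampling rule as part of the defense against manipulation. Round-by-round obedience confines the covariance of play to $\mathcal S$, and block mediators attain every positive definite point of this set. The resulting SDP gives the first-order minimax loss among finite-state mediators, and the first-order minimax distortion among all mediators when alarms are public.

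Three questions remain open. We have not determined the exact constant for one-sided loss over arbitrary mediators, and our lower bound on its order requires $G_i\subseteq H_i$. When $\sigma_*=0$ and $w\in G$, our general upper bound is only $o(\sqrt\gamma)$. Finally, we have not characterized what is attainable when patient players can deviate in order to learn.

## References

Aumann, R. J. 1974. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1.

Babichenko, Y.; Barman, S.; and Peretz, R. 2017. Empirical distribution of equilibrium play and its testing application. *Mathematics of Operations Research* 42.

Bergemann, D.; and Morris, S. 2013. Robust predictions in games with incomplete information. *Econometrica* 81.

Gauthier, E.; Bach, F.; and Jordan, M. I. 2026. Anytime detection of strategic deviations in multi-agent systems. *ICML*. arXiv:2601.05427.

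Hall, P.; and Heyde, C. C. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Hammersley, J. M.; and Morton, K. W. 1956. A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society* 52.

Hines, G.; and Larson, K. 2008. Learning when to take advice: a statistical test for achieving a correlated equilibrium. *UAI*. arXiv:1206.3261.

Kazari, K.; Kanellopoulos, A.; and Dán, G. 2025. Quickest detection of adversarial attacks against correlated equilibria. *AAAI*. arXiv:2506.24040.

Lorden, G. 1971. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 42.

Mo, Y.; and Sinopoli, B. 2009. Secure control against replay attacks. *Allerton Conference*.

Page, E. S. 1954. Continuous inspection schemes. *Biometrika* 41.

Ramtin, A. R.; Nain, P.; and Towsley, D. 2026. Quickest change detection in discrete-time in presence of a covert adversary. arXiv:2601.20022.

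Santi, E. D.; Chen, G.; and Gündüz, D. 2026. A square-root law for covert control of Markov decision processes. arXiv:2612.48345.

Sarmanov, O. V. 1966. Generalized normal correlation and two-dimensional Fréchet classes. *Doklady Akademii Nauk SSSR* 168.

Sugaya, T.; and Wolitzky, A. 2023. Monitoring versus discounting in repeated games. *Econometrica* 91.

Wang, B.; and Wang, R. 2016. Joint mixability. *Mathematics of Operations Research* 41.

## Appendix A: Proofs of Theorems and Propositions

Throughout, $\|\cdot\|$ is the operator norm.

### A.1 Proof of Proposition 1

Every $V_t$ has mean zero, and the time averages of the state distribution converge to the stationary law. So the stationary mean is zero and (F1) applies, with $\sigma=\sigma_P$.

From the definitions, $0\le D(T_h)\le h+b$ and $\bar D(\bar T_h)\le h+b$. Also, $D(T)\le h$ implies $T\le T_h$ on every sequence.

If $\sigma_P=0$, then $T_h=\bar T_h=\infty$ almost surely for all large $h$, and the claims follow.

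Let $\sigma_P>0$. The first-passage functionals are almost surely continuous at Brownian paths. By (F1) and (F2), both $T_h/h^2$ and $\bar T_h/h^2$ converge in law to variables with mean $\sigma_P^{-2}$.

By (F1) there is $p>0$ such that, for all large $h$ and from every state, the sum of the next $\lceil h^2\rceil$ increments exceeds $2h$ with probability at least $p$. This event forces both rules to stop. The rescaled stopping times therefore have uniformly geometric tails, and
$$\mathbb E_PT_h\sim\mathbb E_P\bar T_h\sim h^2/\sigma_P^2.$$

Take $h=c\sqrt\gamma$ with $\gamma$ large. If $c>\sigma_P$, both rules have MTBFA at least $\gamma$, and $D_P(\gamma)\le h+b$. If $0<c<\sigma_P$, every $T$ with $D(T)\le h$ has $\mathbb E_PT\le\mathbb E_PT_h<\gamma$, so $D_P(\gamma)\ge h$. ∎

### A.2 Proof of Theorem 1

Part 1 is Proposition 2 with $T=\infty$ and $k=0$.

For part 2 we move the covariance from $I$ to $\Sigma$ in small steps, each on a longer time scale than the last. Along with each block we carry a random vector $Z$. It allows two copies of the block to be correlated while all binding constraints remain exactly satisfied.

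For a block of length $n$, define two spaces of functions on $\Omega^n$:

- $\Phi_i$ is the span of the products $\prod_{t\le n}f_t(\mathbf a_t)$, where each $f_t$ is a constant plus an element of $H_i$.
- $\Psi_i$ is the span of the products $g(\mathbf a_t)\prod_{s<t}f_s(\mathbf a_s)$, where $t\le n$, $g\in G_i$, and the $f_s$ are as before.

Put $X=n^{-1/2}\sum_{t\le n}\xi(\mathbf a_t)$.

**Definition 3.** A *steerable block* is a strictly positive law $P$ on $\Omega^n$ together with a map $Z:\Omega^n\to\mathbb R^d$ such that, for every player $i$:

- **(B1)** Each $\mathbf a_t$ has law $\pi$, and $\mathbb E\psi=0$ for all $\psi\in\Psi_i$.
- **(B2)** $\mathbb EZ=0$ and $\mathbb E[XZ^\top]=I$.
- **(B3)** $\mathbb E[\phi Z]\in H_i$ for all $\phi\in\Phi_i$, and $\mathbb E[\psi Z]\in G_i$ for all $\psi\in\Psi_i$.

Its parameters are
$$C=\mathbb E[XX^\top],\qquad J=\mathbb E[ZZ^\top],\qquad z=\max|Z|,$$
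$$\beta=\max\Big|\log\frac{P(\mathbf a_t\mid\mathbf a_{<t})}{\pi(\mathbf a_t)}\Big|,\qquad\Delta=\max\big|\mathbb E[Z\mid\mathbf a_{\le t}]-\mathbb E[Z\mid\mathbf a_{<t}]\big|,$$
with maxima over all rounds and all sequences.

We first note that a steerable block with small $\beta$ gives a mediator that implements $\pi$. Every function of player $i$'s past signals is a linear combination of products of functions of single signals. Conditioning on the profiles therefore shows that (B1) gives $\mathbb E[g(\mathbf a_t)\mid\mathcal F^i_{t-1}]=0$ for binding $g\in\Gamma^i$. The finitely many other constraints are strict under $\pi$. So there is $\beta_0>0$, depending only on the game and $\pi$, such that they hold conditionally on the entire past whenever $\beta\le\beta_0$. Independent repetition of the block preserves (2).

A single draw from $\pi$, with $Z=\xi$, is steerable, because $\mathbb E_\pi[(c+f)\xi]=f$ for every constant $c$ and every mean-zero $f$. It has $C=J=I$ and $\beta=0$.

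In the following lemmas, a subscript $k$ indicates a function of the $k$th copy of a block, and primes indicate the new block.

**Lemma 1 (concatenation).** *Concatenate $m$ independent copies of a steerable block. Let $\theta_k\in\{0,1\}$ be a function of the first $k-1$ copies, with $\theta_1=1$. Put*
$$\lambda=\frac1m\sum_k\mathbb E\theta_k,\qquad Z'=\frac1{\lambda\sqrt m}\sum_k\theta_kZ_k.$$
*The result is steerable, with $C'=C$, $\beta'=\beta$ and $J'=J/\lambda$.*

*Proof.* The new $\Phi_i$ is spanned by products $\phi_1\cdots\phi_m$, and the new $\Psi_i$ by products $\phi_1\cdots\phi_{j-1}\psi_j$, with factors from the old spaces. Also $X'=m^{-1/2}\sum_kX_k$. Independence gives (B1), $C'=C$, $\beta'=\beta$ and $\mathbb EZ'=0$.

In the expansions of $\mathbb E[X'Z'^\top]$ and $\mathbb E[Z'Z'^\top]$, each term with two different indices vanishes. Indeed, the vector from the later copy has mean zero and is independent of the other factors. The remaining terms sum to $I$ and $J/\lambda$, respectively.

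For (B3), we have
$$\mathbb E[\phi_1\cdots\phi_m\,\theta_kZ_k]=\mathbb E\Big[\theta_k\prod_{j\ne k}\phi_j\Big]\,\mathbb E[\phi_kZ_k]\in H_i.$$
Next consider $\mathbb E[\phi_1\cdots\phi_{j-1}\psi_j\,\theta_kZ_k]$. It vanishes for $k<j$ because $\mathbb E\psi_j=0$, and for $k>j$ because $\mathbb EZ_k=0$. For $k=j$ it is a scalar multiple of $\mathbb E[\psi_jZ_j]\in G_i$. ∎

**Lemma 2 (truncation).** *Let a steerable block have $\|J\|\le\Lambda$, where $\Lambda\ge1$. Let $K$ satisfy $p:=2d\,e^{\Lambda-K/\sqrt d}\le1/2$. For every $\varepsilon>0$ there is a steerable block with*
$$C'=C,\qquad\beta'=\beta,\qquad z'\le2(K+1),\qquad\Delta'\le\varepsilon,$$
*and with $J'=J/\lambda$ for some $\lambda\in[1-p,1]$.*

*Proof.* Put $Y_k=m^{-1/2}(Z_1+\dots+Z_k)$ and apply Lemma 1 with
$$\theta_k=\mathbb I\{|Y_j|\le K\text{ for all }j<k\}.$$
Let $v$ range over the $2d$ signed coordinate vectors. Doob's inequality gives
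$$1-\lambda\le\Pr\Big(\max_k|Y_k|>K\Big)\le e^{-K/\sqrt d}\sum_v\mathbb Ee^{v^\top Y_m}.$$
Since $Z$ is bounded and centered, $\mathbb Ee^{v^\top Y_m}\to e^{v^\top Jv/2}<e^\Lambda$ as $m\to\infty$. So $\lambda\ge1-p\ge1/2$ for large $m$.

The vector $\lambda Z'$ is the walk $Y$ stopped when it first leaves the ball of radius $K$, or at step $m$. Hence $z'\le2(K+z/\sqrt m)$.

While copy $k$ is being revealed, $\theta_k$ is known and all later terms of $Z'$ have conditional mean zero. Hence $\Delta'\le4z/\sqrt m$. Take $m$ large. ∎

**Lemma 3 (coupling).** *Given a steerable block, let $B\in\mathcal L$ and $A=B+B^\top$. Let $\eta>0$ satisfy $r:=2\eta\|B\|z^2\le1/2$. There is a steerable block of twice the length with*
$$C'=C+\eta A,\qquad\|J'-J+\eta JAJ\|\le2r^2\|J\|,\qquad\beta'\le\beta+4\eta\|B\|z\Delta.$$

*Proof.* Let $\mathbb E$ refer to two independent copies. Define
$$\rho=1+2\eta\,Z_2^\top BZ_1,\qquad P'=\rho\cdot(P\otimes P),\qquad \tilde Z=\frac{Z_1+Z_2}{\sqrt2},\qquad Z'=\frac{\tilde Z}\rho,$$
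and let $\mathbb E'$ refer to $P'$. We have $|\rho-1|\le r\le1/2$. Since $\mathbb EZ_1=\mathbb EZ_2=0$, the measure $P'$ is a strictly positive probability law under which each half has law $P$.

*Property (B1).* The one-round marginals and the constraints in the first half are unchanged. For the second half,
$$\mathbb E'[\phi_1\psi_2]=\mathbb E\phi_1\,\mathbb E\psi_2+2\eta\,\mathbb E[\psi_2Z_2]^\top B\,\mathbb E[\phi_1Z_1]=0.$$
The first term vanishes by (B1). The second vanishes because its two vectors lie in $G_i$ and $H_i$, by (B3), and $B\in\mathcal L$.

*Properties (B2) and (B3).* For every function $F$ we have $\mathbb E'[FZ']=\mathbb E[F\tilde Z]$. Both properties therefore follow from Lemma 1 with $m=2$ and $\theta_1=\theta_2=1$.

*The matrix $C'$.* By (B2),
$$\mathbb E'[X_2X_1^\top]=2\eta\,\mathbb E[X_2Z_2^\top]\,B\,\mathbb E[Z_1X_1^\top]=2\eta B.$$
Since $X'=(X_1+X_2)/\sqrt2$, this gives $C'=C+\eta A$.

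*The matrix $J'$.* We have $J'=\mathbb E[\tilde Z\tilde Z^\top/\rho]$. Expand
$$\frac1\rho=1-(\rho-1)+\frac{(\rho-1)^2}\rho.$$
The first term contributes $J$. In the second, the products $Z_1Z_1^\top$ and $Z_2Z_2^\top$ contribute zero, while $\mathbb E[(\rho-1)Z_2Z_1^\top]=2\eta JBJ$. So the second term contributes $-\eta JAJ$. The third contributes a matrix between $0$ and $2r^2J$.

*The parameter $\beta'$.* Conditional probabilities in the first half are unchanged. In round $t$ of the second half they are multiplied by $\rho_t/\rho_{t-1}$, where $\rho_t=\mathbb E[\rho\mid\mathbf a_{\le t}]\ge1/2$. We have $|\rho_t-\rho_{t-1}|\le2\eta\|B\|z\Delta$, and the logarithm is $2$-Lipschitz on $[1/2,\infty)$. ∎

**Completion of the proof.** Let $\Sigma=I+A\succ0$, where $A=B+B^\top$ and $B\in\mathcal L$. For $s\in[0,1]$, the matrix $I+sA=(1-s)I+s\Sigma$ is positive definite. Put
$$F(s)=(I+sA)^{-1},\qquad\Lambda=1+\max_{0\le s\le1}\|F(s)\|.$$

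Let $M$ be a large integer, $\eta=1/M$ and $K=\eta^{-1/8}$. Starting from a single draw, perform $M$ stages, each consisting of Lemma 2 followed by Lemma 3. We must check that the hypotheses of the lemmas remain valid.

Let $J^{(k)}$ be the matrix $J$ after $k$ stages, and put $e_k=\|J^{(k)}-F(k\eta)\|$. Then $e_0=0$. All constants below depend only on $d$, $B$ and $\Lambda$. In particular, they do not depend on $\varepsilon$ or on the block lengths.

Suppose that $k<M$ and $e_k\le1$, so that $\|J^{(k)}\|\le\Lambda$. In the next stage,
$$p=2d\,e^{\Lambda-K/\sqrt d}=O(\eta^2),\qquad r\le8\eta\|B\|(K+1)^2=O(\eta^{3/4}).$$
For large $M$ both lemmas apply, and they give
$$J^{(k+1)}=J^{(k)}-\eta J^{(k)}AJ^{(k)}+O(\eta^{3/2}).$$
Since $dF/ds=-FAF$, the values $F(k\eta)$ satisfy the same recursion with error $O(\eta^2)$. The map $J\mapsto JAJ$ is Lipschitz on $\{\|J\|\le\Lambda\}$. Hence, for some constant $c>0$,
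$$e_{k+1}\le(1+c\eta)e_k+c\eta^{3/2}.$$
Choose $M\ge e^{2c}$. By induction,
$$e_k\le\eta^{1/2}\big((1+c\eta)^k-1\big)\le e^c\eta^{1/2}\le1\qquad\text{for all }k\le M.$$
So all $M$ stages can be performed, and the final block has $C=I+M\eta A=\Sigma$ exactly.

Each stage increases $\beta$ by at most $8\eta\|B\|(K+1)\varepsilon$. With $M$ fixed, choose $\varepsilon$ so that $8\|B\|(K+1)\varepsilon\le\beta_0$. The final block then defines a mediator that implements $\pi$. ∎

### A.3 Proof of Theorem 2

By Proposition 1, the squared limit for player $i$ is $\lim_nw_i^\top\Sigma_n(P)w_i$. By part 1 of Theorem 1, the vector of these limits lies in the closure of $\{(w_i^\top\Sigma w_i)_i:\Sigma\in\mathcal S\}$.

Conversely, let $\Sigma\in\mathcal S$ be positive definite. The mediator in part 2 of Theorem 1 has independent blocks, so its long-run covariance is $\Sigma$. Its squared limits are therefore $w_i^\top\Sigma w_i$. Positive definite points are dense in $\mathcal S$, so the two closures agree. The case of one player gives the first statement. ∎

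### A.4 Proof of Theorem 3

**Upper bounds.** Let $c>\sigma_*$. By Theorem 1, some block mediator $P$ implements $\pi$ with $\sigma_P<c$. Let $n$ be its block length. Take either rule in (1) with $h=c\sqrt\gamma$, and postpone its alarm to the end of the current block. Call the result $T$.

By Proposition 1, $\mathbb E_PT\ge\gamma$ for large $\gamma$. The event $\{T\ge t\}$ depends only on the blocks before the one containing $t$. Conditioning on it leaves the current block with its original law, independent of the earlier blocks and their signals. So $(P,T)$ is admissible. The loss of the first rule and the distortion of the second are at most $h+nb$. Let $\gamma\to\infty$ and then $c\downarrow\sigma_*$.

**Lower bound in part 1.** Let $(P,T)$ be admissible with $\mathbb E_PT\ge\gamma$. Apply Proposition 2 with $k=0$. Since $|w^\top S|\le\bar D(T)$,
$$\bar D(T)^2\ge\mathbb E(w^\top S)^2\ge\sigma_*^2\,\mathbb E_P\min(T,n).$$
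Let $n\to\infty$.

**Lower bound in part 2.** Since $\sigma_*>0$, part 2 of Proposition 3 (proved independently below) gives $w=\sum_ig_i$ with $g_i\in G_i$. Since $G_i\subseteq H_i$, we can write $g_i(\mathbf a)=\mathbb E[\varphi_i(y^i)\mid\mathbf a]$.

Let $(P,T)$ be admissible with $\mathbb E_PT\ge\gamma$ and $h=D(T)<\infty$. Fix $m\ge1$ and $k$ with $P(T>k)>0$. Take all expectations conditionally on $T>k$, and put
$$Y=\sum_{t=k+1}^{k+m}\mathbb I\{T\ge t\}\,w(\mathbf a_t).$$
Proposition 2 gives
$$\mathbb EY=0,\qquad\mathbb EY^2\ge\sigma_*^2\,m\,P(T>k+m\mid T>k).$$
By the definition of $D$ we have $Y\ge-h$. Hence $\mathbb E|Y|\le2h$.

For each $i$, the terms $\mathbb I\{T\ge t\}\varphi_i(y^i_t)$, for $t>k$, are bounded martingale differences in their own filtration. Indeed, on $\{T\ge t\}$ any function of the earlier terms equals an $\mathcal F^i_{t-1}$-measurable variable. Averaging over $y_t^i$ replaces $\varphi_i(y_t^i)$ by $g_i(\mathbf a_t)$, and (4) applies.

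By Azuma's inequality, the sum of $m$ of these terms has fourth moment $O(m^2)$. The variable $Y$ is the conditional expectation, given the profiles, of the total of these sums over $i$. The inequalities of Minkowski and Jensen give $\mathbb EY^4\le c_0m^2$, where $c_0$ depends only on the functions $\varphi_i$.

Hölder's inequality now yields
$$\sigma_*^2\,m\,P(T>k+m\mid T>k)\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}\le(4c_0h^2m^2)^{1/3}.$$
For $m=1+\lfloor32c_0h^2/\sigma_*^6\rfloor$, the probability on the left is at most $1/2$, whatever the value of $k$. Thus $\gamma\le\mathbb E_PT\le2m$, which gives $h^2\ge\sigma_*^6(\gamma-2)/(64c_0)$. ∎

### A.5 Proof of Proposition 3

**Part 1.** For $B\in\mathcal L$, the matrix $I+s(B+B^\top)$ lies in $\mathcal S$ for all small $s$ of either sign. So $I$ is optimal in (3) if and only if $w^\top Bw=0$ for all $B\in\mathcal L$. This says that $ww^\top$ lies in the orthogonal complement of $\mathcal L$ under the trace inner product, which is the stated span.

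Now let the $G_i$ be linearly independent, and let $w\ne0$, the case $w=0$ being trivial. Suppose $ww^\top=\sum_iM_i$, where $M_i$ has its columns in $G_i$ and its rows in $H_i$. Then $w\in G$, say $w=\sum_ig_i$. Independence forces $M_i=g_iw^\top$, so $w\in H_i$ whenever $g_i\ne0$. The converse follows from $ww^\top=\sum_ig_iw^\top$.

**Part 2.** Choose $\delta$ with $w^\top\delta=1$ that is orthogonal to $G$ or to $H$. Put
$$\Sigma=(I-\delta w^\top)(I-\delta w^\top)^\top=I+\delta v^\top+v\delta^\top,\qquad v=\tfrac12|w|^2\delta-w.$$
If $\delta\perp G$, then $\delta v^\top\in\mathcal L$. If $\delta\perp H$, then $v\delta^\top\in\mathcal L$. In both cases $\Sigma\in\mathcal S$ and $w^\top\Sigma w=0$.

**Part 3.** Let $w\notin G$, and choose $\delta\perp G$ with $\kappa=w^\top\delta>0$. After scaling $\delta$ down, $\pi_s(\mathbf a)=\pi(\mathbf a)(1+s\delta(\mathbf a))$ is a CE for all $|s|\le1$, because binding constraints are unchanged and the others remain strict. The victim's utility under $\pi_s$ is $u_\pi+s\kappa$. So $\pi$ is not her best CE, which proves the last claim.

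Let the mediator keep a real state $x_t$. It draws $\mathbf a_t$ from $\pi_s$ with $s=-\tanh x_{t-1}$, and sets $x_t=x_{t-1}+w(\mathbf a_t)$. Every conditional law is a CE, so the inequalities in (2) hold.

Fix $0<\theta<\min(1/b,\kappa/b^2)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E[\cosh\theta x_t\mid x_{t-1}=x]\le(1+\theta^2b^2)\cosh\theta x-\theta\kappa\tanh x\,\sinh\theta x\le q\cosh\theta x+c_1$$
for some $q<1$ and $c_1<\infty$. From $x_0=0$, the moments $\mathbb E\cosh\theta x_t$ are therefore bounded, and the time-averaged laws of the state are tight. The transition probabilities are continuous in $x$, so any limit point is invariant. By Fatou's lemma it has $\mathbb E\cosh\theta x<\infty$.

Start the mediator from this invariant law. Stationarity gives $0=\mathbb E[x_t-x_{t-1}]=-\kappa\,\mathbb E\tanh x_{t-1}$. Hence $\mathbf a_t\sim\pi$, and the mediator implements $\pi$.

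Finally, $\sum_{s=\nu}^tV_s=x_{\nu-1}-x_t$. So $T_{2h}\le n$ requires $|x_t|>h$ for some $0\le t\le n$, which has probability at most $c_2(n+1)e^{-\theta h}$ for a constant $c_2\ge1$. Take $n=\lceil2\gamma\rceil$ and $h=\theta^{-1}\log(2c_2(n+1))$. Then $\mathbb E_PT_{2h}\ge n/2\ge\gamma$, and $D(T_{2h})\le2h+b=O(\log\gamma)$. ∎
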